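\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{\LARGE \bf Almost Sure Divergence of Steady-State Invariant Kalman Filtering\\ with a Single Pose Source and Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed invariant Kalman filter of Li \emph{et al.} corrects a state in $SE_2(3)$ by the exponential of a gain times a logarithmic pose residual. Its stability has been analyzed to first order in the error. This paper asks what the exact error does. We consider an agent with one source of pose measurements, either known features or a neighbor whose pose is known. The noise is isotropic in the world frame, and the gain is the steady-state gain for a constant fusion weight and the zero-residual measurement Jacobian. We prove that, for all positive noise intensities and every initial error, the exact error tends to infinity almost surely, although the reported covariance stays constant. At all but a vanishing fraction of the times $k$, the position error is $k^{3/2+o(1)}$. The cause is that a large position residual produces a correction that is almost a pure rotation.
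\end{abstract}

\section{INTRODUCTION}
Robot teams often localize by combining inertial data with poses measured relative to objects and to each other. An estimator for this task should keep its error bounded for as long as measurements arrive.

The invariant extended Kalman filter (InEKF) is a standard choice. Barrau and Bonnabel~\cite{stable} prove its local stability without noise. Stochastic stability results for extended Kalman filters~\cite{reif} require a small initial error and small noise, and a recent analysis on $SE(3)$~\cite{yaqubi} assumes bounds on the noise and the Jacobians. Large errors have been addressed by other designs, such as nonlinear observers~\cite{wang} and iterated updates~\cite{santana}. The closest result on the exact stochastic error is~\cite{intrinsic}. It shows that the error of a fixed-gain invariant filter is a Markov chain. If the noise-free filter converges almost globally and the noise is nondegenerate, this chain has a limiting distribution, provided that it is confined to a compact set. Confinement is automatic on $SO(3)$, but fails on $SE_2(3)$ under Gaussian noise.

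For multi-agent systems, Li \emph{et al.}~\cite{li} combine the InEKF with covariance intersection (CI) in an algorithm called DInCIKF, later applied to object-level mapping~\cite{li2}. They place the noise of a pose measurement in the world frame, which removes the state from the error equations. They then study consistency and mean-square stability after truncating the Baker--Campbell--Hausdorff formula.

The same noise model makes the untruncated error independent of the trajectory. We can therefore ask: \emph{does the exact error remain bounded, at least when the noise is small and a full pose is measured at every step?}

Our contribution is a negative answer for an agent with a single pose source, isotropic noise and the steady-state gain. Its error is a transient Markov chain at every positive noise level, so it has no stationary distribution and no bounded moment of positive order. We also find the growth exponent, and we show that the probability of ever recovering tends to zero as the initial error grows. We know of no earlier almost sure divergence theorem for an InEKF with a stable linearization. The proof borrows three classical tools: perturbed test functions~\cite{kushner}, Kolmogorov's kernel for integrated Brownian motion~\cite{kolmogorov}, and a multiplier of Morawetz type~\cite{morawetz}.

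Section II fixes notation and Section III specifies the model. Section IV derives the exact error dynamics, and Section V proves divergence. Section VI concludes, and the Appendix proves the supporting lemmas.

\section{Preliminaries}
\subsection{Matrix Lie Group and Lie Algebra}
Elements of $SE_2(3)$ are triples with product
$$(R,p,v)(R',p',v')=(RR',\,p+Rp',\,v+Rv').$$
The pose part is $\Pi(R,p,v)=(R,p)\in SE(3)$. For $a\in\mathbb R^3$, let $\exp(a)$ be the rotation with rotation vector $a$, and put $\Gamma(a)\triangleq\int_0^1\exp(-ta)\,dt$. Then $\|\Gamma(a)\|\le1$ and
$$\exp(a,b,c)=(\exp(a),\,\Gamma(-a)b,\,\Gamma(-a)c).$$
Logarithms have their rotation part in $\mathbb B\triangleq\{|\phi|\le\pi\}$. For $a\neq0$, and for $\phi=\theta\nu$ with $|\nu|=1$ and $0\le\theta<2\pi$,
\begin{align}
\Gamma(a)c&=\frac{a\,(a\cdot c)+(\exp(a)^\top-I)(a\times c)}{|a|^2},\label{eq:Gamma}\\
\Gamma(\phi)^{-1}u&=u+\tfrac\theta2\,\nu\times u+\mu(\theta)\,\nu\times(\nu\times u),\qquad \mu(\theta)\triangleq1-\tfrac\theta2\cot\tfrac\theta2.\label{eq:Gammainv}
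\end{align}

\subsection{Probabilistic Tools}
We use two standard facts.
\begin{itemize}
\item If the $n$-step law of a Markov chain dominates one fixed nonzero measure from every state, then the chain converges to a unique invariant law, uniformly and geometrically in total variation~\cite[Ch.~16]{meyn}.
\item If martingale differences have uniformly bounded moments of each order below $2$, then their partial sums are almost surely $o(k^{1/2+\delta})$ for each $\delta>0$~\cite[Thm.~2.18]{hall}.
\end{itemize}
The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on the model and on fixed exponents, but not on the state or the time.

\section{Problem Formulation}
\subsubsection{System Kinematics}
Take the sampling interval as the unit of time, and write gravity as $g=|g|e_3\ne0$. Let $\eta=X\hat X^{-1}=(R,p,v)$ be the right invariant error of an agent, and let $\xi=\log\eta$. Noise-free inertial propagation maps $\eta$ exactly to
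$$\Phi(\eta)=\big(R,\ p+v+\tfrac12(I-R)g,\ v+(I-R)g\big).$$
With process noise in the world frame, the prior error is
\begin{equation}\label{eq:prop}
\bar\eta_{k+1}=(W,Wn_p,Wn_v)\,\Phi(\eta_k).
\end{equation}

\subsubsection{Measurement Model}
We consider two kinds of agents. The first observes known features and has no incoming neighbors, so it performs only the Kalman step of DInCIKF. The second observes no features and receives data from one neighbor whose pose is known exactly. It performs only the CI step, with a constant self-weight $\alpha\in(0,1)$.

In both cases the measurement model of~\cite{li}, with the residual oriented as in~\cite[(20)]{li}, gives
\begin{equation}\label{eq:update}
(\phi,\rho)=\log\big(\exp(n)\,\Pi(\bar\eta_{k+1})\big),\qquad
\eta_{k+1}=\bar\eta_{k+1}\exp\big(-K(\phi,\rho)\big).
\end{equation}

\begin{assumption}\label{as:noise}
The variables $W,n_p,n_v,n$ are mutually independent and are drawn afresh at each step. The rotation $W$ is a Brownian increment on $SO(3)$ of intensity $q_\theta$, as produced by white gyroscope noise. Moreover $n_p\sim\mathcal N(0,q_pI)$, $n_v\sim\mathcal N(0,q_vI)$ and $n\sim\mathcal N(0,\Sigma)$, with $\Sigma=\operatorname{diag}(r_\theta I_3,r_pI_3)$. All five intensities are positive.
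\end{assumption}

To first order, \eqref{eq:prop} and \eqref{eq:update} form the linear model of~\cite{li}, with
$$A=\begin{bmatrix}I&0&0\\ \frac12g^\wedge&I&I\\ g^\wedge&0&I\end{bmatrix},\qquad J=[I_6\ \ 0],\qquad Q=\operatorname{diag}(q_\theta I_3,q_pI_3,q_vI_3).$$

\begin{assumption}\label{as:gain}
The gain is $K=\beta\hat PJ^\top\Sigma^{-1}$, where
\begin{equation}\label{eq:riccati}
\bar P=A\hat PA^\top+Q,\qquad \hat P^{-1}=\alpha\bar P^{-1}+\beta J^\top\Sigma^{-1}J.
\end{equation}
Here $\alpha=\beta=1$ for the Kalman step, and $\beta=1-\alpha$ for the CI step.
\end{assumption}

The matrix $\bar P/\alpha$ solves a Riccati equation for the observable pair $(A/\sqrt\alpha,J)$. Hence \eqref{eq:riccati} has a unique positive definite solution, and the linearized filter is exponentially stable~\cite{kailath}. We want to determine the long-run behavior of the exact chain \eqref{eq:prop}--\eqref{eq:update}.

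\begin{remark}\label{rem:scope}
The CI step of~\cite{li} uses the measurement matrix $J$, as we do. Its Kalman step multiplies $J$ by a residual-dependent Jacobian, which the stability analysis there treats as constant. We take its value at zero residual, the identity. Residual-dependent Jacobians, varying CI weights and estimate-dependent $Q$ are not covered.
\end{remark}

\section{Exact Error Dynamics of the Invariant Filter}
\subsection{Structure of the Gain}
\begin{definition}
A gain $K(\phi,\rho)=(a,b,c)$ is \emph{axial} if
$$a=a_0+\kappa\,e_3\times\rho,\qquad b=b_0+D_b\rho,\qquad c=c_0+D_c\rho,$$
where $a_0,b_0,c_0$ are linear in $\phi$, each of $D_b,D_c$ has the form $\operatorname{diag}(d,d,d')$, $\kappa\ne0$, and $D_ce_3\neq0$.
\end{definition}

\begin{lemma}\label{lem:gain}
The gain of Assumption~\ref{as:gain} is axial.
\end{lemma}
\begin{proof}
Write $\theta$ for the linearized attitude error. The linear model splits into the independent channels $\theta_3$, $(p_3,v_3)$, $(-\theta_2,p_1,v_1)$ and $(\theta_1,p_2,v_2)$, and the last two are identical. This gives the stated form. The scalar $\kappa$ is a nonzero multiple of $\hat P_{\theta p}$ in a horizontal channel, and $e_3^\top D_ce_3$ is a nonzero multiple of $\hat P_{pv}$ in the vertical channel.

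By \eqref{eq:riccati}, the update preserves the regression coefficients of velocity on pose, and
$$(J\hat PJ^\top)^{-1}=\alpha(J\bar PJ^\top)^{-1}+\beta\Sigma^{-1}.$$
Suppose $\hat P_{\theta p}=0$. Then $\bar P_{\theta p}=0$, and so $\hat P_{\theta v}$ and $\bar P_{\theta v}$ have the same sign. However, propagation gives $0=\bar P_{\theta p}=\hat P_{\theta v}+\frac12|g|\hat P_{\theta\theta}$. Thus $\hat P_{\theta v}<0$, while $\bar P_{\theta v}=\hat P_{\theta v}+|g|\hat P_{\theta\theta}>0$, a contradiction.

In the vertical channel, $\hat P_{pv}=0$ would force $\bar P_{pv}=0$, whereas $\bar P_{pv}=\hat P_{pv}+\hat P_{vv}>0$.
\end{proof}

\subsection{Exact Propagation and Update}
Use the coordinates $(R,z,w)$, where $z=R^\top(p+v)$ and $w=R^\top v$. Put $\bar R=WR$ and write
$$\exp(n)(\bar R,0)=(\bar R,0)(N,Nm).$$
By isotropy, $(N,Nm)$ has the law of $\exp(n)$ and is independent of the past and of the process noise. For the same reason we may rename $R^\top n_p$ and $R^\top n_v$ as $n_p$ and $n_v$. The residual becomes
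\begin{equation}\label{eq:res}
\exp(\phi)=\bar RN,\qquad \rho=\Gamma(\phi)^{-1}y,\qquad y\triangleq z+\tfrac12(R^\top-I)g+n_p+m.
\end{equation}
With $(a,b,c)=K(\phi,\rho)$ and $C=\exp(a)$, one step of the chain is
\begin{equation}\label{eq:chain}
R^+=\bar RC^\top,\qquad z^+=C(z+w+\zeta),\qquad w^+=C(w+f),
\end{equation}
where
$$f=(R^\top-I)g+n_v-\Gamma(a)c,\qquad \zeta=\tfrac12(R^\top-I)g+n_p-\Gamma(a)b+f.$$

Condition on the state and on all noise except $W$. Then $y$ is fixed, and $\phi$ has the density
\begin{equation}\label{eq:density}
q_W(\exp(\phi)N^\top R^\top)\,j(\phi),\qquad\phi\in\mathbb B.
\end{equation}
Here $q_W$ is the smooth positive density of $W$, and $j$ is the Haar density in exponential coordinates. This density is uniformly bounded above and below, and uniformly Lipschitz in $(\phi,R)$.

\subsection{Size of the Correction}
For $u\in S^2$ define
$$\varrho(\phi,u)\triangleq\Gamma(\phi)^{-1}u,\qquad \hat\varrho\triangleq\varrho/|\varrho|,\qquad s(\phi,u)\triangleq|e_3\times\varrho|.$$
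The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:geom}
There is a closed ball $\mathbb B'$ about $0$, of radius in $(\pi,2\pi)$, such that the following hold uniformly in $u$.
\begin{itemize}
\item[(a)] The map $\phi\mapsto\hat\varrho$ has rank two on $\mathbb B'$. The image of Lebesgue measure on $\mathbb B'$ has a bounded density on $S^2$, so $\operatorname{vol}\{s\le t\}\lesssim t^2$. The image of Lebesgue measure on $\mathbb B$ has a density bounded below on a cap of fixed radius $r_0$ about $u$.
\item[(b)] For $0<\gamma<1$, we have $\int_{\mathbb B'}s^{-1-\gamma}|\nabla_\phi s|^{-\gamma}\,d\phi\lesssim1$.
\end{itemize}
\end{lemma}

A linear filter answers a large position error with a proportionally large correction. The exact filter does not.

\begin{lemma}\label{lem:tail}
For an axial gain, $\Prob(|f|+|\zeta|>t)\lesssim t^{-2}$ uniformly in the state.
\end{lemma}
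\begin{proof}
Let $\lambda=|y|$ and $s=s(\phi,y/\lambda)$. We claim that $|\Gamma(a)c|\lesssim1/s$. If $\lambda s$ is below a large constant, then $|\Gamma(a)c|\le|c|\lesssim1+\lambda\lesssim1/s$. Otherwise $|a|\gtrsim\lambda s$ and $|c|\lesssim\lambda$. Moreover $|a\cdot c|\lesssim\lambda$, because the quadratic term cancels:
\begin{equation}\label{eq:cancel}
(e_3\times\rho)\cdot D_c\rho=0.
\end{equation}
The claim now follows from \eqref{eq:Gamma}. The same argument applies to $b$. Lemma~\ref{lem:geom}(a) and \eqref{eq:density} give the tail bound.
\end{proof}

\section{Theoretical Analysis}
\begin{theorem}[Divergence of the exact error]\label{thm:main}
Let Assumption~\ref{as:noise} hold, and let $K$ be the gain of Assumption~\ref{as:gain} or any other axial gain. The chain \eqref{eq:prop}--\eqref{eq:update} has the following properties.
\begin{itemize}
\item[(i)] From every initial error, almost surely
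$$|v_k|+|p_k|^{1/3}=k^{1/2+o(1)}.$$
In particular, $|\xi_k|\to\infty$ almost surely and $\E|\xi_k|^q\to\infty$ for every $q>0$.
\item[(ii)] Almost surely, for every $\delta>0$, the times $k$ with $|p_k|\le k^{3/2-\delta}$ have density zero.
\item[(iii)] The probability of ever visiting a given bounded set tends to zero as $|p_0|+|v_0|\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
A directed tree whose root observes features satisfies the connectivity assumption of~\cite{li}. Its root is an agent of the first kind, and may start with zero error and covariance $\hat P$. Thus, in the setting of Remark~\ref{rem:scope}, the consistency and stability conclusions of~\cite[Thms.~1 and 2]{li} do not extend to the exact error. For small noise and a small initial error, the escape may take very long. We do not estimate this time.
\end{remark}

The proof has three parts. First, we compare the chain at large errors with an averaged system, in which the angle of $C$ is uniform. A parity property shows that this system has no mean restoring force. Second, we show that the error tends to leave each large scale upward. Finally, we iterate over scales.

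\subsection{The Averaged System}
Given $(u,R)\in S^2\times SO(3)$, draw $\bar R,\phi,n_v$ as above, together with an independent uniform angle $\vartheta$. Put $a_1=\kappa e_3\times\varrho(\phi,u)$ and $c_1=D_c\varrho(\phi,u)$, and define
\begin{gather*}
C^\circ=\exp(\vartheta a_1/|a_1|),\qquad R^\circ=\bar RC^{\circ\top},\qquad f^\circ=(R^\top-I)g+n_v-B,\\
B=\frac{a_1(a_1\cdot c_0+a_0\cdot c_1)+(C^{\circ\top}-I)(a_1\times c_1)}{|a_1|^2}.
\end{gather*}
The \emph{averaged system} is the Markov chain $(u,R)\mapsto(C^\circ u,R^\circ)$, with expectation $\E^\circ_{u,R}$. Since $|B|\lesssim1/s$, the variable $f^\circ$ obeys the tail bound of Lemma~\ref{lem:tail}. Replacing $(u,\vartheta)$ by $(-u,-\vartheta)$ changes neither $C^\circ$ nor $B$. Hence
\begin{equation}\label{eq:even}
(C^\circ,R^\circ,f^\circ)\text{ has the same law from }(u,R)\text{ and from }(-u,R).
\end{equation}

The next three lemmas are proved in the Appendix. We set $z/|z|=e_3$ when $z=0$.

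\begin{lemma}[Comparison]\label{lem:compare}
Fix $0<\gamma<1$, and suppose that
$$|\Psi(C,R,f)-\Psi(C',R',f')|\le(|C-C'|+|R-R'|)^\gamma+|f-f'|.$$
Put $\bar\Psi(u,R)=\E^\circ_{u,R}\Psi(C^\circ,R^\circ,f^\circ)$. Then
\begin{itemize}
\item[(a)] $|\bar\Psi(u,R)-\bar\Psi(u',R')|\lesssim(|u-u'|+|R-R'|)^\gamma$;
\item[(b)] for one exact step from $(R,z,w)$,
$$|\E\Psi(C,R^+,f)-\bar\Psi(z/|z|,R)|\lesssim(1+|z|)^{-\gamma/2}.$$
\end{itemize}
\end{lemma}

\begin{lemma}[Mixing]\label{lem:mix}
There are $n_0$ and $c_*>0$ such that, from every state of the averaged system, the law of $(C^\circ_{n_0-1}\cdots C^\circ_0,\,R_{n_0})$ dominates $c_*$ times Haar measure on $SO(3)^2$.
\end{lemma}

The averaged system therefore has a unique invariant law $\varpi$. For $L\ge1$ define
$$\psi_L(u,R)\triangleq\E^\circ_{u,R}\min(|f^\circ|^2,L^2),\qquad \sigma^2(L)\triangleq\int\psi_L\,d\varpi,\qquad T(L)\triangleq\frac{L^2}{\sigma^2(L)}.$$
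Both $\sigma^2$ and $T$ are continuous and nondecreasing.

\begin{lemma}[Correctors]\label{lem:corr}
We have $\sigma^2(L)\to\infty$, and $\sigma^2(L')-\sigma^2(L)\lesssim\log(L'/L)$ for $L'\ge L$. For $L\ge2$ there are a vector function $h$, independent of $L$, and a scalar function $h_L$ such that
\begin{align*}
\E^\circ_{u,R}\big[f^\circ+C^{\circ\top}h(C^\circ u,R^\circ)\big]&=h(u,R),\\
\psi_L(u,R)+\E^\circ_{u,R}h_L(C^\circ u,R^\circ)&=h_L(u,R)+\sigma^2(L).
\end{align*}
Their H\"older and supremum norms satisfy $\|h\|_{C^{4/5}}\lesssim1$, $\|h_L\|_{C^{4/5}}\lesssim L$ and $\|h_L\|_\infty\lesssim\log L$.
\end{lemma}

We return to the exact chain and remove the accumulated rotation. Let $u_k=z_k/|z_k|$ and $G_k=C_{k-1}\cdots C_0$, and put
$$Z_k=G_k^\top z_k,\qquad V_k=G_k^\top w_k,\qquad U_k=V_k+G_k^\top h(u_k,R_k).$$
Write $\Delta$ for the forward difference and $\E_k$ for expectation given the past. By \eqref{eq:chain},
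$$\Delta Z_k=V_k+G_k^\top\zeta_k,\qquad \Delta U_k=G_k^\top\big(f_k+C_k^\top h(u_{k+1},R_{k+1})-h(u_k,R_k)\big).$$
In particular $|\Delta U_k|=|f_k|+O(1)$. We also have
$$|u_{k+1}-C_ku_k|\lesssim\min\Big\{1,\frac{1+|w_k|+|\zeta_k|}{1+|z_k|}\Big\}.$$
Set
$$\varepsilon_k\triangleq(1+|z_k|)^{-2/5}+\min\Big\{1,\frac{1+|w_k|}{1+|z_k|}\Big\}^{4/5}.$$
Then $\E_k|u_{k+1}-C_ku_k|^{4/5}\lesssim\varepsilon_k$ by Lemma~\ref{lem:tail}. Replace $u_{k+1}$ by $C_ku_k$, and apply Lemma~\ref{lem:compare}(b) with $\gamma=4/5$ and Lemma~\ref{lem:corr}. This gives
\begin{align}
|\E_k\Delta U_k|&\lesssim\varepsilon_k,\label{eq:mean}\\
\E_k\big[\min(|\Delta U_k|^2,L^2)+\Delta h_L(u_k,R_k)\big]&=\sigma^2(L)+O(1+L\varepsilon_k).\label{eq:var}
\end{align}

\subsection{Escape from One Scale}
By \eqref{eq:mean}, $U_k$ is nearly a martingale in $\mathbb R^3$. This alone does not give transience, since anisotropic martingales can be recurrent in any dimension~\cite{peres}. We therefore use position and velocity together. Define the \emph{size} of the error by
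$$\ell_k\triangleq\min\{L\ge1:\ |w_k|\le L,\ |z_k|\le L\,T(L)\}.$$

\begin{lemma}\label{lem:scale}
There are constants $M>1$ and $L_0$ with the following property. Start from any state with $\ell_0=L\ge L_0$, and let $\tau$ be the first time that $\ell_k\notin[L/M,ML]$. Then, for all $r\ge ML$,
\begin{equation}\label{eq:stage}
\E\tau\lesssim L^2,\qquad \E\sum_{k<\tau}\varepsilon_k\lesssim L^{4/5},\qquad \E\,\#\{k<\tau:|z_k|\le r\}\lesssim\frac rL,
\end{equation}
and
\begin{equation}\label{eq:contract}
\E\,\ell_\tau^{-1/2}\le\tfrac12L^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a large $M$ and then let $L$ be large. Hidden constants in this proof may depend on $M$. Write $T=T(L)$, so that $L^2/\log L\lesssim T=o(L^2)$. For $k<\tau$ we have $|w_k|\le ML$ and $|z_k|\lesssim LT\lesssim L^3$. Therefore
$$\varepsilon_k\lesssim\bar\varepsilon_k\triangleq\Big(\frac{L}{L+|z_k|}\Big)^{3/5}.$$
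Let $\tau'=\min(\tau,k_1)$ for an arbitrary integer $k_1$, and put $\mathcal E=\E\sum_{k<\tau'}\bar\varepsilon_k<\infty$.

\emph{Step 1: a Lyapunov function.} On $\mathbb R^6\setminus\{0\}$ let
$$F(x,v)=\int_0^\infty t^{-3/2}E_t\,dt,\qquad E_t=\exp\Big(-\frac{6|x|^2}{t^3}-\frac{6x\cdot v}{t^2}-\frac{2|v|^2}{t}\Big).$$
This function is smooth and positive, and $F(\lambda^3x,\lambda v)=\lambda^{-1}F(x,v)$. So $F$ is comparable to $1/[x,v]$, where $[x,v]\triangleq\max(|x|^{1/3},|v|)$. Differentiation gives
$$v\cdot\nabla_xE_t+\tfrac12\lambda_{\max}(\nabla_v^2E_t)=\partial_tE_t-\tfrac2tE_t.$$
Subadditivity of $\lambda_{\max}$ and integration by parts then yield
\begin{equation}\label{eq:super}
v\cdot\nabla_xF+\tfrac12\lambda_{\max}(\nabla_v^2F)\le-\tfrac12\int_0^\infty t^{-5/2}E_t\,dt<0.
\end{equation}
Compose $F$ with a smooth nondecreasing function that is eventually constant, so that the result $\tilde F$ equals $F$ on $\{[x,v]\ge1/(4M)\}$. Then $\tilde F$ is smooth on $\mathbb R^6$, and it and its derivatives are bounded. The function $\Lambda=\frac12\lambda_{\max}(\nabla_v^2\tilde F)$ is bounded and Lipschitz.

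\emph{Step 2: its drift.} Let $Y_k=(Z_k/(LT),\,U_k/L)$. By Lemma~\ref{lem:corr}, $\sigma^2(\lambda L)/\sigma^2(L)\to1$ for fixed $\lambda$. Hence, for large $L$, we have $[Y_0]\ge1/2$ and $1/(2M)\le[Y_k]\le2M$ for $k<\tau$. Also $[Y_\tau]\le2/M$ whenever $\ell_\tau<L/M$.

For $k<\tau$, Taylor's formula gives
$$\E_k\Delta\tilde F(Y_k)\le\frac{(v\cdot\nabla_xF)(Y_k)}{T}+\frac{\nabla_vF(Y_k)\cdot\E_k\Delta U_k}{L}+\frac{\Lambda(Y_k)\,\E_k\min(|\Delta U_k|^2,L^2)}{L^2}+O(L^{-2}).$$
Indeed, the remainder in $v$ is $O(\min\{|\Delta U_k|^3/L^3,|\Delta U_k|/L\})$, whose mean is $O(L^{-2})$ by Lemma~\ref{lem:tail}. The other remainders have mean $O(1/(LT))$.

Put $H_k=\tilde F(Y_k)+\Lambda(Y_k)h_L(u_k,R_k)/L^2$. The change of $\Lambda$ contributes $O(L^{-3}\log L)$ to $\E_k\Delta H_k$. Using \eqref{eq:mean}, \eqref{eq:var}, \eqref{eq:super} and $L^{-2}=o(1/T)$, we get
$$\E_k\Delta H_k\le-c_M/T+O(\bar\varepsilon_k/L)\qquad(k<\tau)$$
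for some $c_M>0$. Summing over $k<\tau'$ gives
\begin{equation}\label{eq:dynkin}
\E\tilde F(Y_{\tau'})+c_M\frac{\E\tau'}{T}\le F(Y_0)+o(1)+O(\mathcal E/L).
\end{equation}
Thus $\E\tau'\lesssim T(1+\mathcal E/L)$. Lemma~\ref{lem:tail} gives $\E_k[|\Delta U_k|;\,|\Delta U_k|>L]\lesssim1/L$, and so
\begin{equation}\label{eq:overshoot}
\E|U_{\tau'}|\lesssim L+\E\tau'/L\lesssim L+\mathcal E.
\end{equation}

\emph{Step 3: time spent at small positions.} For $r\ge ML$ let $\chi(x)=x/\sqrt{r^2+|x|^2}$. This is the gradient of a convex function, and its Jacobian is $\gtrsim I/r$ on $\{|x|\le2r\}$. It also satisfies $|\chi(x')-\chi(x)|\lesssim\min\{1,|x'-x|/(r+|x|)\}$. Decompose
\begin{align*}
\Delta\big(\chi(Z_k)\cdot U_k\big)={}&\big(\chi(Z_k+V_k)-\chi(Z_k)\big)\cdot V_k+\chi(Z_k)\cdot\Delta U_k\\
&+\big(\chi(Z_{k+1})-\chi(Z_k+V_k)\big)\cdot V_k+\big(\chi(Z_{k+1})-\chi(Z_k)\big)\cdot(U_{k+1}-V_k).
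\end{align*}
For $k<\tau$, the second term has conditional mean $O(\bar\varepsilon_k)$ by \eqref{eq:mean}. The third and fourth are bounded by constant multiples of
$$\frac{L|\zeta_k|}{L+|z_k|}\qquad\text{and}\qquad\Big(\frac{L+|\zeta_k|}{L+|z_k|}\Big)^{3/5}(1+|f_k|).$$
These also have conditional mean $O(\bar\varepsilon_k)$, by Lemma~\ref{lem:tail}.

The first term is nonnegative. Let $r_*=(L/M)T(L/M)\ge LT/M^3$. If $|z_k|\le r<r_*$, then $|w_k|\ge L/M$, and the first term is $\gtrsim L^2/r$. Summing and using \eqref{eq:overshoot}, we obtain
\begin{equation}\label{eq:occ}
\E\,\#\{k<\tau':|z_k|\le r\}\lesssim\frac rL\Big(1+\frac{\mathcal E}L\Big).
\end{equation}
For $r\ge r_*$, this follows directly from the bound on $\E\tau'$.

Now sum \eqref{eq:occ} with weights $(L/r)^{3/5}$ over the dyadic values of $r$ from $ML$ to $O(LT)$. The result is
$$\mathcal E\lesssim T^{2/5}(1+\mathcal E/L)\lesssim L^{4/5}+L^{-1/5}\mathcal E.$$
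So $\mathcal E\lesssim L^{4/5}$ for large $L$, uniformly in $k_1$. Letting $k_1\to\infty$ proves \eqref{eq:stage}, with the sharper bound $\E\tau\lesssim T$. By Fatou's lemma, \eqref{eq:dynkin} also gives
\begin{equation}\label{eq:down}
\Prob(\ell_\tau<L/M)\le c_F/M
\end{equation}
for large $L$, where $c_F$ depends only on $F$.

\emph{Step 4: large downward jumps.} Let $1/L\le\lambda\le1/(4M)$, and suppose that $\ell_\tau\le\lambda L$. Then $|w_\tau|\le L/(4M)$ and $|z_\tau|\le\min(\lambda LT,r_*/4)$. At $k=\tau-1$, either $|w_k|\ge L/M$ or $|z_k|\ge r_*$. In both cases $|f_k|+|\zeta_k|\ge L/(2M)$. Moreover, either $|\zeta_k|\ge T$ or $|z_k|\le3\lambda LT$. Lemma~\ref{lem:tail} and \eqref{eq:stage} therefore give
$$\Prob(\ell_\tau\le\lambda L)\lesssim\frac{\E\tau}{T^2}+\frac{\lambda T}{L^2}\lesssim\frac{\lambda}{\sigma^2(L)}.$$
Summing over dyadic $\lambda$ and using \eqref{eq:down}, we find
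$$\E(\ell_\tau/L)^{-1/2}\le M^{-1/2}+2c_FM^{-1/2}+O(1/\sigma^2(L)).$$
Choose $M$ and then $L_0$ large to obtain \eqref{eq:contract}.
\end{proof}

\subsection{Divergence Analysis}
\textit{Proof of Theorem~\ref{thm:main}.} From a state of size $L\ge L_0$, apply Lemma~\ref{lem:scale} repeatedly, starting each stage where the previous one ended. Let $\ell^{(j)}$ be the size at the start of stage $j$. The run \emph{fails} if some $\ell^{(j)}$ is below $L_0$.

By \eqref{eq:contract}, the sequence $2^j(\ell^{(j)})^{-1/2}$, stopped at failure, is a nonnegative supermartingale. Let $0<\delta<1$ and $L^{1-\delta}\ge L_0$. The maximal inequality gives
\begin{equation}\label{eq:ville}
\Prob\big(\ell^{(j)}\ge4^jL^{1-\delta}\text{ for all }j\big)\ge1-L^{-\delta/2}.
\end{equation}
Within a stage the size changes by at most a factor $M$, so this proves (iii).

Fix $L_1$ such that a run from any size $L\ge L_1$ fails with probability at most $1/2$. The Gaussian vector $n_v$ is independent of the other terms of $w+f$. Hence $|w^+|\ge L_1$ with probability bounded below, from every state. A new run therefore starts almost surely after each failure, and almost surely some run never fails. On that run the supermartingale is bounded, so $\ell^{(j)}$ grows at least geometrically and $\ell_k\to\infty$.

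It remains to find the rate. By \eqref{eq:contract} and Jensen's inequality, every negative power of $\ell^{(j)}$ is summable in expectation over the stages of a run. Fix a small $\delta>0$, and apply the Borel--Cantelli lemma with \eqref{eq:ville}, \eqref{eq:stage} and Markov's inequality. Almost surely, for all large $j$, with $L=\ell^{(j)}$:
\begin{itemize}
\item all later stages start at size at least $L^{1-\delta}$;
\item stage $j$ lasts at most $L^{2+\delta}$ steps, and its sum of $\varepsilon_k$ is at most $L^{9/10}$;
\item at most $L^{2-\delta}$ of its steps have $|z_k|\le L^{3-2\delta}$.
\end{itemize}
Let $\ell_k^*=\max_{i\le k}\ell_i$. Only $O(\log\ell_k^*)$ stages begin by time $k$. As $\delta$ is arbitrary,
$$\ell_k=(\ell_k^*)^{1-o(1)},\qquad k\le(\ell_k^*)^{2+o(1)},\qquad \sum_{i<k}\varepsilon_i\le(\ell_k^*)^{9/10+o(1)}.$$

For the upper bound, Lemma~\ref{lem:tail}, the martingale strong law and \eqref{eq:mean} give $\sum_{i<k}|\zeta_i|=O(k)$ and
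$$w_k^*\triangleq\max_{i\le k}|w_i|\le k^{1/2+o(1)}+(\ell_k^*)^{9/10+o(1)},\qquad \max_{i\le k}|z_i|=O\big(k(1+w_k^*)\big).$$
The size $\ell_k$ equals $1+|w_k|+|z_k|^{1/3}$ up to logarithmic factors, and $(kw)^{1/3}\le\max(k^{1/2},w)$ for $w\ge0$. It follows that $\ell_k^*\le k^{1/2+o(1)}+(\ell_k^*)^{9/10+o(1)}$. Hence $\ell_k=k^{1/2+o(1)}$.

Since $|v_k|=|w_k|$ and $|p_k|=|z_k-w_k|$, this is the rate in (i). The remaining claims of (i) follow from $|\xi_k|\ge\max(|p_k|,|v_k|)$ and Fatou's lemma. Finally, the third item above shows that $|z_i|\ge i^{3/2-\delta-o(1)}$ for all but $k^{1-\delta/2+o(1)}$ of the times $i\le k$. This proves (ii). \hfill$\blacksquare$

\section{Conclusion and Future Work}
With isotropic noise and a single pose source, the steady-state invariant filter diverges almost surely, although it measures the full pose at every step. Gravity makes the gain respond to a position residual with a rotation. By \eqref{eq:cancel}, the exponential map then reduces the translational correction to a size that does not grow with the error. The argument leaves open general anisotropic noise and agents that fuse several neighbors, where this cancellation can fail. It also leaves open the variants listed in Remark~\ref{rem:scope}.

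\section{Appendix: Technical Support for Proof of Theorem~\ref{thm:main}}
\subsection{Proof of Lemma~\ref{lem:geom}}
Write $\phi=\theta\nu$ and $\nu\cdot u=\cos\iota$, with $0\le\iota\le\pi$. By \eqref{eq:Gammainv}, the components of $\varrho$ along and across $u$ satisfy
\begin{equation}\label{eq:components}
\varrho_\parallel=1-\mu\sin^2\iota,\qquad |\varrho_\perp|=\sin\iota\,\sqrt{\theta^2/4+\mu^2\cos^2\iota}.
\end{equation}
Here $\mu(0)=0$, $\mu(\pi)=1$ and $\mu'>0$ on $(0,2\pi)$. Rotating $\phi$ about $u$ rotates $\varrho$ about $u$.

(a) Let $\phi\in\mathbb B$ with $\theta\sin\iota\ne0$. Then $\varrho_\parallel\ge0$, $\partial_\theta\varrho_\parallel<0$ and $\partial_\theta|\varrho_\perp|>0$. So the angle between $\varrho$ and $u$ has a positive $\theta$-derivative. Rotation about $u$ changes the azimuth, and hence the rank is two.

At $\phi=tu$, a perturbation $d\perp u$ changes $\varrho_\perp$, to first order, by $\frac12d\times u$ plus a real multiple of $d$. The rank is again two. By compactness this persists on a slightly larger ball. The density bounds follow from the local normal form of a submersion, compactness, and $\hat\varrho(0,u)=u$.

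(b) Since $s=|\varrho|\,|e_3\times\hat\varrho|$, part (a) gives $s_0>0$ such that $|\nabla s|\gtrsim1$ on $\{0<s\le s_0\}$. On this set $s^{-1-\gamma}$ is integrable by (a).

It remains to integrate $|\nabla s|^{-\gamma}$ over $\{s\ge s_0\}$. If $u=\pm e_3$, then $s=|\varrho_\perp|$ has a positive $\theta$-derivative there, by \eqref{eq:components}. By compactness, $|\nabla s|\gtrsim1$ on this set for all $u$ in a neighborhood of $\pm e_3$.

For the other $u$, let $e'=e_3\times u/|e_3\times u|$. The derivative of $s^2$ under rotation of $\phi$ about $u$ is $-2(e_3\cdot\varrho)\big((e_3\times u)\cdot\varrho\big)$. Thus $|\nabla s|\gtrsim|e_3\cdot\hat\varrho|\,|e'\cdot\hat\varrho|$. The product of two orthogonal coordinates has an integrable $(-\gamma)$-th power on $S^2$, so (a) completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:compare}}
Condition on $N,m,n_p,n_v$, and integrate in $\phi$ against \eqref{eq:density}. Note that $\bar R=\exp(\phi)N^\top$. After subtracting the constant $\Psi(I,I,n_v)$, the integrand is $O(1/s)$ for both the exact and the averaged step. At fixed $\vartheta$, the derivatives of $C^\circ$ and $B$ in $(\phi,u)$ are $O(1/s)$ and $O(1/s^2)$, respectively. Also $|\partial_\vartheta B|\lesssim1/s$.

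(a) Changing $R$ changes the density and the term $(R^\top-I)g$ by $O(|R-R'|)$. Next let $\delta=|u-u'|$ and $s'=s(\phi,u')$. Where $s$ exceeds a large multiple of $\delta$, the integrand changes by $O((\delta/s)^\gamma+\delta/s^2)$. Elsewhere $s,s'\lesssim\delta$, and it changes by $O(1/s+1/s')$. Both bounds are $\lesssim\delta^\gamma(s^{-1-\gamma}+s'^{-1-\gamma})$, which has integral $O(\delta^\gamma)$. This proves (a), also conditionally.

(b) Let $\lambda=|y|$ and $u=y/\lambda$. We show that the conditional expectations for the exact step and for the averaged step from $(u,R)$ differ by $O((1+\lambda)^{-\gamma/2})$. This suffices by the conditional form of (a), since $y-z$ has bounded moments of all orders. We may assume that $\lambda$ is large.

We have $a=\lambda a_1+a_0$ and $c=\lambda c_1+c_0$, with $a_1\cdot c_1=0$ and $|a_1|=|\kappa|s$. Evaluate the averaged step at the angle
$$\vartheta=\lambda|\kappa|s+a_0\cdot a_1/|a_1|.$$
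Where $\lambda s$ is large, $|a|=\vartheta+O(1/(\lambda s))$ and $a/|a|=a_1/|a_1|+O(1/(\lambda s))$. Together with \eqref{eq:Gamma}, this gives
$$C=C^\circ+O\big(1/(\lambda s)\big),\qquad \Gamma(a)c=B+O\big(1/(\lambda s^2)\big).$$
Where $\lambda s\lesssim1$, we use the bound $O(1/s)$. In either region, this substitution changes the integrand by $O(\lambda^{-\gamma}s^{-1-\gamma})$, so it changes the integral by $O(\lambda^{-\gamma})$.

Let $\Xi(\phi,t)$ be the density \eqref{eq:density} times $\Psi(C^\circ,R^\circ,f^\circ)$ at $\vartheta=t+a_0\cdot a_1/|a_1|$. This function is $2\pi$-periodic in $t$ and satisfies $|\Xi|\lesssim1/s$. When $|\phi-\phi'|$ is at most a small multiple of $s$,
$$|\Xi(\phi,t)-\Xi(\phi',t)|\lesssim s^{-1}(|\phi-\phi'|/s)^\gamma.$$
We must compare $\int_{\mathbb B}\Xi(\phi,\lambda|\kappa|s(\phi))\,d\phi$ with the integral of the $t$-average of $\Xi$.

Cover $\mathbb B$ by grid cubes of side $\delta=\lambda^{-1/2}$ contained in $\mathbb B'$, and put $\omega=\delta/(s|\nabla s|)$. We claim that each cube contributes an error $\lesssim\int_{\rm cube}s^{-1}\omega^\gamma\,d\phi$. If $\omega$ exceeds a small fixed constant throughout the cube, this follows from $|\Xi|\lesssim1/s$.

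Otherwise, pick a point $\phi_0$ of the cube at which $\omega$ is small. Since $|\nabla s|\lesssim1$ and $|\nabla^2s|\lesssim1/s$, both $s$ and $\nabla s$ have relative variation $O(\omega(\phi_0))$ on the cube. Freezing the first argument of $\Xi$ at $\phi_0$ costs $O(s^{-1}\omega^\gamma)$ per unit volume. The intersection of the cube with $\mathbb B$ is convex, so each line parallel to $\nabla s(\phi_0)$ meets it in a segment. On each segment take $t=\lambda|\kappa|s$ as the variable of integration. The Jacobian is constant up to relative error $O(\omega)$, and complete periods give the $t$-average. The incomplete period has length $O(1/(\lambda|\nabla s|))=O(\delta\omega)$. This proves the claim.

By Lemma~\ref{lem:geom}(b), the total error is $O(\delta^\gamma)=O(\lambda^{-\gamma/2})$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:mix}}
The densities of $W$ and $N$ are bounded below, and hence so is the joint density of $(\bar R,\exp(\phi))$. Fix $u$. Starting from any $u'$ within distance $r_0/2$ of $u$, Lemma~\ref{lem:geom}(a) bounds the density of $\hat\varrho$ below on the cap of radius $r_0/2$ about $u$. The axis of $C^\circ$ then has a density bounded below on a horizontal arc. This arc depends only on $u$ and has a fixed length.

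Let $\mathsf m$ be the law of $\exp(\vartheta\nu)$, with $\nu$ uniform on this arc and $\vartheta$ uniform on $[-r_0/8,r_0/8]$. From all these starting states, the law of $(C^\circ,R^\circ)$ dominates a fixed multiple of $\mathsf m\otimes\text{Haar}$. Four such rotations move $u$ by at most $r_0/2$. So the joint law of their product and the final attitude dominates a fixed multiple of $\mathsf m^{*4}\otimes\text{Haar}$.

Consider the map $\exp(\vartheta_1\nu_1)\exp(\vartheta_2\nu_2)$ at $\vartheta_1\ne0$, $\vartheta_2=0$ and $\nu_2\ne\pm\nu_1$. Its left-trivialized derivatives include
$$\nu_1,\qquad\nu_2,\qquad\vartheta_1\Gamma(\vartheta_1\nu_1)(e_3\times\nu_1).$$
The last vector has a nonzero vertical component, so the rank is three. Thus $\mathsf m^{*2}$ has a nonzero absolutely continuous part. Since $\mathsf m$ is invariant under inversion, $\mathsf m^{*4}$ dominates a multiple of Haar measure on a neighborhood of the identity.

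All the arcs are rotations of one another, so the neighborhood and the constant can be chosen independently of $u$. Finally, $SO(3)$ is compact and connected. Hence some convolution power of Haar measure restricted to that neighborhood dominates a multiple of Haar measure. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:corr}}
The tail bound for $f^\circ$ gives $\psi_{L'}-\psi_L\lesssim\log(L'/L)$, and $\psi_L\lesssim\log L$ for $L\ge2$. The two terms of $B$ are orthogonal, and $a_1\perp c_1$. Therefore
$$|B|\ge2|\sin(\vartheta/2)|\,|c_1|/|a_1|.$$
For $\hat\varrho$ near $e_3$ this is $\gtrsim|\sin(\vartheta/2)|/s$, because $D_ce_3\ne0$. If $u$ is near $e_3$, then $\hat\varrho$ has a density bounded below near $e_3$, and so $\E^\circ_{u,R}|f^\circ|^2=\infty$. Such states have positive $\varpi$-measure by Lemma~\ref{lem:mix}. Hence $\sigma^2(L)\to\infty$.

For bounded vector functions $\varphi$ define
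$$\mathcal T\varphi(u,R)=\E^\circ_{u,R}\big[C^{\circ\top}\varphi(C^\circ u,R^\circ)\big].$$
By \eqref{eq:even}, $\mathcal T$ preserves functions that are even in $u$, and $\bar f(u,R)\triangleq\E^\circ_{u,R}f^\circ$ is even.

For even $\varphi$, the Haar integral $\int G^\top\varphi(Gu,R')\,dG$ vanishes. Indeed, it is invariant under rotations about $u$, so it is parallel to $u$. Its component along $u$ is the spherical average of the odd function $u'\cdot\varphi(u',R')$. Lemma~\ref{lem:mix} therefore gives
$$\|\mathcal T^{n_0}\varphi\|_\infty\le(1-c_*)\|\varphi\|_\infty\qquad\text{for even }\varphi.$$
In particular, $\|\mathcal T^i\bar f\|_\infty$ decays geometrically.

Let $[\cdot]_u$ and $[\cdot]_R$ be the H\"older seminorms of exponent $9/10$ in the two variables. We claim that
\begin{equation}\label{eq:holder}
[\mathcal T\varphi]_R\lesssim\|\varphi\|_\infty,\qquad [\mathcal T\varphi]_u\le[\varphi]_u+O\big(\|\varphi\|_\infty+[\varphi]_R\big).
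\end{equation}
Write $\mathcal T\varphi$ as an integral over $(N,\phi,\vartheta)$. The variable $R$ enters only through the density \eqref{eq:density}, which proves the first bound.

For the second bound it suffices to take $\delta=|u-u'|$ small. Let $u_t$ be the geodesic from $u$ to $u'$, and solve
$$\dot\phi=-(\partial_\phi\hat\varrho)^\dagger\,(\partial_u\hat\varrho)\,\dot u_t,$$
where $\dagger$ denotes the pseudoinverse. By Lemma~\ref{lem:geom}(a), the resulting flow map $\Theta$ is $O(\delta)$-close to the identity in $C^1(\mathbb B)$, and $\hat\varrho(\Theta(\phi),u')=\hat\varrho(\phi,u)$.

In the integral for $\mathcal T\varphi(u',R)$, first replace the argument $C^\circ u'$ by $C^\circ u$. This costs at most $[\varphi]_u\delta^{9/10}$. Then substitute $\Theta(\phi)$ for $\phi$. The rotation $C^\circ$ becomes exactly the one used from $u$. The attitude $R^\circ$, the density and the Jacobian change by $O(\delta)$, and the domain changes by a set of volume $O(\delta)$. This proves \eqref{eq:holder}.

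By Lemma~\ref{lem:compare}(a), $\bar f\in C^{9/10}$. Then \eqref{eq:holder} and the geometric decay show that $\mathcal T^i\bar f$ is bounded in $C^{9/10}$. By interpolation it decays geometrically in $C^{4/5}$. The function $h=\sum_{i\ge0}\mathcal T^i\bar f$ has the required properties.

The transition operator $\mathcal P$ of the averaged system satisfies \eqref{eq:holder} by the same proof. Its powers decay geometrically on bounded functions of $\varpi$-mean zero, by Lemma~\ref{lem:mix}. Lemma~\ref{lem:compare}(a) gives $\|\psi_L\|_{C^{9/10}}\lesssim L$. Hence $h_L=\sum_{i\ge0}\mathcal P^i(\psi_L-\sigma^2(L))$ satisfies the stated identity and bounds. \hfill$\blacksquare$

\end{document}
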